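\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Id}{Id}

\title{Why Pairwise Interactions Can Suffice for Area-Level Rates:\\ An Effect Hierarchy for Averages of Independent Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive models with pairwise interactions have been reported to predict tract-level survey response rates as well as boosted trees and neural networks. We show that aggregation alone can have this effect. Suppose that the response and the $p$ covariates of an area are averages over $m$ i.i.d.\ units, and that the unit-level regression function is arbitrary. Suppose also that the covariate totals of $r$ units retain at most half of the variance of every purely nonlinear unit-level signal. We prove that, for every $d$ and every $m$ above a moment threshold, no predictor improves on the best order-$d$ interaction model by more than a fraction $C_d(r/m)^d$ of the response variance. The fraction is $O(m^{-d})$, uniformly in $p$, for two classes of attributes: weakly dependent categorical ones, and continuous ones with bounded Poincar\'e constant and Fisher information. For attributes with bounded covariance matrix and norm at most $L$, otherwise arbitrary and published with Gaussian error of variance $1/m$, its worst case has exact order $\min(1,L^2/m)^d$. Within the first two classes, areas may also differ by exponential tilts. If their mean vectors have Poincar\'e constant $\rho$ and they share a bounded unit-level regression function, the squared approximation error is $O((\rho+1/m)^{d+1})$. Finally, for $n$ homogeneous areas with weakly dependent binary attributes and bounded responses of known mean, a pairwise fit is minimax optimal up to logarithms when $p^2m\le n\le p^3m^2$.
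\end{abstract}

\section{Introduction}\label{sec:intro}

Statistical agencies predict survey response rates for small areas in order to plan outreach, and they need models that field staff can read. \citet{IRBM} study this problem on about 74,000 US Census tracts with 295 covariates. Their test root mean squared error is 6.74 for a linear Lasso, 6.51 once pairwise products are added, and 6.43 for a sparse additive model with smooth pairwise interactions. Boosted trees and neural networks, which can use interactions of any order, reach 6.48 and 6.51. Second-order terms help, and going beyond them brings no visible gain.

Their theory does not say why. The oracle inequality of \citet[Theorem 2.1]{IRBM} contains the distance from the true regression function to the class of sparse pairwise models, and this distance is left uncontrolled. The belief that effects weaken with their order, known as effect hierarchy \citep{WuHamada}, is usually adopted as a working principle.

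We start from a particular feature of their data. A tract's response rate is an average over households, and most of its covariates are counts or percentages. We ask whether this forces an effect hierarchy, even when household behavior involves interactions of all orders. With hundreds of covariates, a useful answer must control the dependence on their number.

\medskip\noindent{\bf Statistical models.} An area consists of $m$ independent and identically distributed units, which may be households or larger clusters. Unit $i$ has attributes $W_i\in\R^p$ and a square-integrable outcome $Y_i$. We observe only
\begin{equation}\label{eq:model}
x=\frac1m\sum_{i=1}^m W_i,\qquad y=\frac1m\sum_{i=1}^m Y_i .
\end{equation}
No smoothness, sparsity or additivity is assumed of $g(w)=\E(Y_1\mid W_1=w)$. The best possible predictor is $f^*(x)=\E(y\mid x)$, and we bound its distance from additive models with interactions of order at most $d$.

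\medskip\noindent{\bf Contributions.}
\begin{itemize}
\item Theorem~\ref{thm:main} reduces the question to one spectral condition at one aggregation level $r$. Under a moment condition, it gives relative error $O((r/m)^d)$ at every order $d$. For a fixed attribute law with $2d$ moments, the worst relative error of degree-$d$ polynomials either is $O(m^{-d})$ or tends to one.
\item Theorem~\ref{thm:free} gives the sharp rate $m^{-d}$, with no dependence on $p$, for weakly dependent categorical attributes and for regular continuous ones. Theorem~\ref{thm:noise} gives the exact worst-case order for bounded attributes with bounded covariance matrix and no other restriction on their dependence, when the covariates carry Gaussian error.
\item Theorem~\ref{thm:het} extends Theorem~\ref{thm:free} to areas that differ systematically through exponential tilts whose means obey a Poincar\'e inequality.
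\item Theorem~\ref{thm:minimax} gives, for weakly dependent binary attributes, a range of sample sizes in which order $d$ is minimax optimal up to logarithms.
\end{itemize}

\noindent{\bf Related Work.} The effect of aggregation on functional form has been studied in econometrics \citep{Stoker,GrangerLee} and in ecological inference \citep{Wakefield,KM}. For fixed $p$, expansions of conditional expectations given a sum are classical \citep{Zabell,DF}. In statistical physics they are known as equivalence of ensembles, and \citet{GJ} use a second-order version. Such expansions rest on normal approximation, which in general requires $p$ to be small relative to $m$ \citep{Portnoy}. Our arguments use no normal approximation, and Theorem~\ref{thm:free} allows $p$ to be arbitrarily larger than $m$.

The closest work concerns the operator $g\mapsto\E(g(W_1)\mid W_1+\dots+W_m)$. \citet{DKS} found its norm on centered functions. For scalar summands, \citet{Johnson} showed that a gap in its next singular value for two summands propagates to all $m$. This is essentially the case $d=1$ of Theorem~\ref{thm:main}. \citet{JB} derived such a gap from a Poincar\'e inequality and finite Fisher information, and our verification for continuous attributes is a multivariate form of their argument; see also \citet{ABBN}. \citet{HLP} obtain asymptotic first- and second-order expansions given two empirical marginals. We also borrow the decomposition of \citet{Hoeffding}, Appell polynomials \citep{AT}, and the device of iterating a Poincar\'e inequality \citep{AW}. To our knowledge, the criterion for $d\ge2$ is new, as are the resulting bounds uniform in $p$ for dependent attributes.

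\medskip\noindent{\bf Organization.} Section~\ref{sec:models} defines the relevant quantities and states the main results. Section~\ref{sec:het} treats heterogeneous areas, and Section~\ref{sec:est} treats estimation. All proofs are in the supplementary material at the end.

\section{Statistical Models and Methodology}\label{sec:models}

We write $S_r=W_1+\dots+W_r$, and $(W,Y)$ for a generic unit. The norm $\|\cdot\|$ is the $L_2$ norm of a random variable, and $|\cdot|$ is the Euclidean norm of a vector or tensor. The integer $d\ge1$ is fixed. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and, where one is present, on a regularity constant $\kappa$. They never depend on $p$, $m$ or $n$.

\subsection{Additive models of order $d$}

Let $\cA_d$ be the closed linear span of the square-integrable functions of at most $d$ coordinates of $x$. Thus $\cA_2$ contains the pairwise models $\sum_jf_j(x_j)+\sum_{j<k}f_{j,k}(x_j,x_k)$. Let $\cP_d$ be the polynomials in $x$ of degree at most $d$. We assume $\E|W|^{2d}<\infty$, so that $\cP_d\subseteq\cA_d$. For a given law of $W$, define
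\[
e_d(m)=\sup\ \inf_{q\in\cP_d}\frac{\|f^*-q\|^2}{\Var(y)},\qquad
\underline e_d(m)=\sup\ \inf_{f\in\cA_d}\frac{\|f^*-f\|^2}{\Var(y)} .
\]
The suprema run over all conditional laws of $Y$ given $W$ with $0<\Var(Y)<\infty$. Then $\underline e_d(m)\le e_d(m)\le1$. The quantity $\underline e_d(m)$ is the largest gain in population $R^2$ that any black box can have over an order-$d$ model. Upper bounds on $e_d$ also hold for every function space that contains $\cP_d$, such as the usual pairwise cubic spline spaces when $d=2$.

\subsection{Two parameters of the attribute law}

The total of a linear function of the attributes can be read off from $S_r$. The next quantity measures how much of a nonlinear signal survives:
\begin{equation}\label{eq:ar}
a_r=\sup\Big\{\frac1r\Big\|\E\Big(\sum_{i=1}^rg(W_i)\,\Big|\,S_r\Big)\Big\|^2:\ \|g(W)\|\le1,\ \E g(W)=0,\ \E[g(W)W]=0\Big\}.
\end{equation}
Clearly $0\le a_r\le1$. We call $r_*=\min\{r\ge1:a_r\le1/2\}$ the \emph{forgetting scale}, with $r_*=\infty$ if there is no such $r$.

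The second parameter controls moments. The Appell tensors $A_k(w)$ of $W$ are the symmetric tensors defined by the formal power series
\begin{equation}\label{eq:appell}
\frac{\exp\ip tw}{\E\exp\ip tW}=\sum_{k\ge0}\frac{\ip{A_k(w)}{t^{\otimes k}}}{k!}.
\end{equation}
Only moments of order at most $k$ enter $A_k$. Standardize $W$ to have mean zero and identity covariance on its affine span; this changes neither $a_r$ nor $e_d(m)$. Let $\Lambda=\Lambda_d$ be the smallest number $\Lambda\ge1$ such that, after standardization,
\begin{equation}\label{eq:Lambda}
\|\ip B{A_k(W)}\|\le\Lambda^{k-1}|B|\qquad\text{for all tensors $B$ of order $k$, }\ 1\le k\le d .
\end{equation}
For pairwise models this says that $\Var(W^\top BW)\le\Lambda^2|B|^2$ for all matrices $B$.

\subsection{Statistical Theory}

\begin{theorem}\label{thm:main}
There is a constant $C_d$, depending only on $d$, such that the following hold for every $p$ and every law of $W$ with $\E|W|^{2d}<\infty$.
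\begin{enumerate}
\item[(i)] If $r_*<\infty$ and $m\ge\Lambda^2$, then $e_d(m)\le C_d\,(r_*/m)^d$.
\item[(ii)] For every $m$, $e_d(m)\ge a_m-C_d\Lambda^2/m$. In particular, $e_d(m)\ge1/2-C_d\Lambda^2/m$ when $m<r_*$.
\end{enumerate}
\end{theorem}

The definition of $r_*$ only distinguishes linear from nonlinear functions, yet it governs all orders. When $m$ is large compared with $\Lambda^2$, polynomials fail in the worst case below the scale $r_*$. Above it, each further order improves the bound by a factor of order $r_*/m$.

\begin{corollary}\label{cor:dich}
Fix a law of $W$ with $\E|W|^{2d}<\infty$. If $a_r<1$ for some $r$, then $e_d(m)=O(m^{-d})$ as $m\to\infty$. Otherwise $e_d(m)\to1$. The first alternative holds whenever $W$ has finite support in $\mathbb Z^p$.
\end{corollary}

The constant in the corollary depends on the law. The next two conditions make it uniform in the dimension.

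\medskip\noindent{\bf Condition A (categorical attributes).} A unit has finitely many categorical attributes $Z=(Z_j)$, each with a reference category $0$. The vector $W$ lists the indicators of all other categories, so $x$ consists of the one-way tables. Let $\Gamma_{jl}$ be the largest total variation change in the conditional law of $Z_j$ given $Z_{-j}$ that results from changing $Z_l$ alone, with $\Gamma_{jj}=0$. We require that all conditional probabilities $P(Z_j=a\mid Z_{-j})$ be at least $1/\kappa$, that $\Gamma$ have operator norm at most $\kappa$, and that
\begin{equation}\label{eq:glauber}
\Var\phi(Z)\le\kappa\sum_j\E\Var(\phi(Z)\mid Z_{-j})\qquad\text{for all }\phi .
\end{equation}
Inequality \eqref{eq:glauber} is automatic if $\Gamma$ has operator norm at most $1-1/\kappa$ \citep{Wu}.

\medskip\noindent{\bf Condition B (continuous attributes).} The vector $W$ has moments of all orders, and
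\begin{equation}\label{eq:PF}
\kappa^{-1}|\E\nabla\phi(W)|^2\le\Var\phi(W)\le\kappa\,\E|\nabla\phi(W)|^2
\end{equation}
for all smooth $\phi$ such that $\phi$ and $\nabla\phi$ grow at most polynomially. The left inequality bounds the Fisher information matrix, and the right one is a Poincar\'e inequality. Both hold for a density $e^{-U}$ with $\kappa^{-1}I\preceq\nabla^2U\preceq\kappa I$.

\begin{theorem}\label{thm:free}
Under Condition A or B, $e_d(m)\lesssim m^{-d}$ for all $p$ and $m$. If $W$ has $p>d$ independent nondegenerate coordinates, then $\underline e_d(m)\ge m^{-d}$.
\end{theorem}

So, under either condition, a black box gains at most $O(m^{-2})$ in $R^2$ over a pairwise model, however many covariates it can combine. Since $e_d$ is unchanged by injective affine maps of $W$, the conclusion survives ill-conditioned reparametrization and the addition of exactly collinear covariates.

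Published covariates are often noisy. Gaussian error lets us drop both conditions, at a price that we can determine exactly.

\begin{theorem}\label{thm:noise}
Let $\kappa\ge1$ and $L^2\ge d+1$. Consider all laws, in any dimension, of the form $W=V+G$, where $G\sim N(0,I)$ is independent of $V$, $\Cov(V)\preceq\kappa I$ and $|V-\E V|\le L$. Then, with suprema over these laws,
\[
\sup e_d(m)\asymp\sup\underline e_d(m)\asymp\min(1,L^2/m)^d\qquad\text{for all }m .
\]
\end{theorem}

Here $x$ is the average of the $V_i$ plus independent $N(0,I/m)$ error. For $p$ bounded attributes, $L^2$ is of order $p$. The hierarchy then sets in once an area has many more units than covariates, and in the worst case no earlier.

\section{Incorporating differences between areas}\label{sec:het}

In model \eqref{eq:model}, areas differ only by chance. We now give each area its own composition. Let $\mu$ be a law on $\R^p$ with nonsingular covariance and an everywhere finite moment generating function. Consider the tilted laws proportional to $e^{\ip\theta w}\mu(dw)$. The map from $\theta$ to the mean $\xi$ is a diffeomorphism onto an open set $\mathcal X$, and we write $\mu_\xi$ for the tilt with mean $\xi$. For categorical attributes, tilting changes the one-way margins and keeps the conditional odds ratios, as in structure-preserving small-area estimation \citep{PK}.

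An area draws $\xi$ from a law $\nu$ with compact support in $\mathcal X$. It then draws $m$ i.i.d.\ units with $W_i\sim\mu_\xi$ and $Y_i\in[0,1]$. The function $g(w)=\E(Y_i\mid W_i=w,\xi)$ is arbitrary but does not depend on $\xi$. As before, $f^*(x)=\E(y\mid x)$, and $\xi$ is not observed.

\begin{theorem}\label{thm:het}
Suppose that $\mu_\xi$ satisfies Condition A or B, with the same $\kappa$, for every $\xi$ in the support of $\nu$. Suppose also that $\Var_\nu\Phi\le\rho\,\E_\nu|\nabla\Phi|^2$ for all smooth $\Phi$ on $\mathcal X$. Then, for all $p$ and $m$,
\[
\inf_{q\in\cP_d}\E\big(f^*(x)-q(x)\big)^2\lesssim(\rho+1/m)^{d+1}.
\]
For $\kappa\ge4$, $0<\rho\le1$ and $p>d$, this order cannot be improved, even with $\cA_d$ in place of $\cP_d$.
\end{theorem}

Within an area the attributes have variance of order one in every direction, so $\rho$ plays the role of an intraclass correlation. Even for very large areas, the theorem gives a hierarchy in powers of $\rho$. A single polynomial serves all areas, although their compositions may lie at distance of order $\sqrt{\rho p}$ from one another.

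\section{Estimation from a sample of areas}\label{sec:est}

We return to model \eqref{eq:model} and observe $n$ independent areas. Let $\mathcal M$ be the class of laws of $(W,Y)$ in which $W$ consists of $p$ binary attributes satisfying Condition A with a given $\kappa\ge2$, $Y\in[0,1]$ and $\E Y=1/2$. Define $\widehat f_d$ as follows. Clip the responses to the interval $1/2\pm\sqrt{\log(en)/m}$, fit $\cP_d$ by least squares, and clip the predictions to the same interval. We multiply the out-of-sample error by $m$ to put it on the scale of $\Var(Y)$.

\begin{theorem}\label{thm:minimax}
Let $p>d$ and $p^dm^{d-1}\le n\le p^{d+1}m^d$. With the infimum over all estimators,
\[
\frac{p^d}n+\frac1{m^d}\ \lesssim\ \inf_{\widehat f}\sup_{\mathcal M}m\,\E\|\widehat f-f^*\|^2\ \le\ \sup_{\mathcal M}m\,\E\|\widehat f_d-f^*\|^2\ \lesssim\ \frac{p^d\log^2(en)}n+\frac1{m^d}.
\]
\end{theorem}

The class $\mathcal M$ places no restriction on the order of the unit-level interactions. Nevertheless, a pairwise fit is optimal up to logarithms throughout the range $p^2m\le n\le p^3m^2$.

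\subsection{Conclusions}

For averages of independent units, effect hierarchy follows from conditions on the attributes alone. This gives one mechanism by which pairwise models can match black boxes on area-level data. We have not checked the conditions on Census data, and the results do not cover direct effects of an area on its units. They also concern only the order of the interactions. They do not explain why few pairs are needed, or why splines improve on polynomials in \citet{IRBM}. For the latter, a natural next step is to treat skewed or multimodal compositions, whose Poincar\'e constant can be far larger than their variance.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Statistical Theory: technical details and proofs}

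\subsection{Notation}

Let $\E_i$ denote integration over $W_i$. A symmetric square-integrable function $h(W_1,\dots,W_m)$ has Hoeffding kernels $h_k=\prod_{i\le k}(\Id-\E_i)\prod_{i>k}\E_i\,h$. Each $h_k$ is symmetric and \emph{degenerate}, meaning that it has mean zero in each argument. Moreover,
\begin{equation}\label{eq:hoeff}
h=\sum_{I\subseteq[m]}h_{|I|}(W_I),\qquad\|h\|^2=\sum_{k=0}^m\binom mk\|h_k\|^2 .
\end{equation}
Let $N$ be the orthogonal projection, in $L_2(W)$, onto the orthogonal complement of the affine functions. Let $\Pi$ be the orthogonal projection onto $\cP_d$. For $g=Ng$ and a function $F$ of $S_r$ we have $\E[Fg(W_1)]=\E[(NF_1)g]$. Hence, by \eqref{eq:ar} and symmetry,
\begin{equation}\label{eq:dual}
a_r=\sup\{r\|NF_1\|^2:\ F\text{ a function of }S_r,\ \|F\|\le1\}.
\end{equation}

Write $(m)_k=m(m-1)\cdots(m-k+1)$, and let $\Sym$ denote symmetrization of a tensor. From \eqref{eq:appell} we get $A_0=1$, $A_1(w)=w-\E W$, $\E A_k(W)=0$ for $k\ge1$, and
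\begin{equation}\label{eq:shift}
A_k(w+\delta)=\sum_{i=0}^k\binom ki\Sym\big(\delta^{\otimes i}\otimes A_{k-i}(w)\big).
\end{equation}
Let $A_k^{(m)}$ be the Appell tensors of $S_m$, evaluated at $S_m$. Their generating function is the product of those of the units. Therefore, for symmetric $B$ of order $k\ge1$,
\begin{equation}\label{eq:part}
\ip B{A_k^{(m)}}=\sum_\pi\ \sum_{i_1,\dots,i_l\text{ distinct}}\psi_{B,\pi}(W_{i_1},\dots,W_{i_l}),
\end{equation}
where $\pi$ runs over the partitions of $[k]$, with $l$ blocks of sizes $k_1,\dots,k_l$, and
\[
\psi_{B,\pi}(w_1,\dots,w_l)=\ip B{A_{k_1}(w_1)\otimes\dots\otimes A_{k_l}(w_l)}.
\]
Each $\psi_{B,\pi}$ is degenerate. The second moment operator of a tensor product of independent tensors is the tensor product of their second moment operators. So, for standardized $W$ and $k\le d$,
\begin{equation}\label{eq:psi}
\|\psi_{B,\pi}\|\le\Lambda^{k-l}|B|.
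\end{equation}
Every polynomial of degree at most $d$ in $S_m$ can be written as $\sum_{k=0}^d\ip{B_k}{A_k^{(m)}}$ with symmetric $B_k$, because $A^{(m)}_k$ has leading term $S_m^{\otimes k}$.

\subsection{Preliminaries and supplementary results}

The following lemmas are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:gap}
(a) If $a_r<1$, then every square-integrable function $F$ of $S_r$ satisfies
\[
r\|NF_1\|^2\le\frac{a_r}{1-a_r}\sum_{l=2}^r\binom rl\|F_l\|^2,
\]
and $a_m\le\frac{a_r}{1-a_r}\cdot\frac rm$ for all $m\ge r$.

(b) If $K>0$ and $\|NF_1\|^2\le K\|F_2\|^2$ for all square-integrable functions $F$ of $S_2$, then $r_*\le4K+2$.
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $W$ be standardized and $m\ge C\Lambda^2$, where $C=C(d)$ is large enough. For $q=\sum_{k=0}^d\ip{B_k}{A_k^{(m)}}$ with symmetric $B_k$, put
\[
q^\circ=B_0+\sum_{k=1}^d\ \sum_{i_1,\dots,i_k\text{ \rm distinct}}\ip{B_k}{W_{i_1}\otimes\dots\otimes W_{i_k}}.
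\]
Then $\|q\|^2\asymp\sum_km^k|B_k|^2$ and $\|q-q^\circ\|^2\lesssim(\Lambda^2/m)\|q\|^2$.
\end{lemma}

\begin{lemma}\label{lem:AB}
Under Condition A or B, the eigenvalues of $\Cov(W)$ are $\asymp1$, $\Lambda_{d+1}\lesssim1$ and $r_*\lesssim1$.
\end{lemma}

\begin{lemma}\label{lem:noise}
For the laws in Theorem~\ref{thm:noise}, $\Lambda^2\lesssim L^2$ and $r_*\lesssim L^2$.
\end{lemma}

In the last lemma, the subscript $\xi$ indicates that the units are drawn from $\mu_\xi$, and $\nabla^j$ is the tensor of $j$th derivatives in $\xi$.

\begin{lemma}\label{lem:der}
In the setting of Theorem~\ref{thm:het}, let $m$ exceed a large enough constant depending on $d$ and $\kappa$. The following hold at every $\xi$ in the support of $\nu$.
\begin{enumerate}
\item[(a)] If $\phi$ is a polynomially bounded function of at most $d$ units, then $|\nabla^j\E_\xi\phi|\lesssim\|\phi\|_\xi$ for $1\le j\le d+1$.
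\item[(b)] If $\phi$ is a polynomially bounded function of $x$, then $\|\Pi_\xi\phi\|_\xi^2\lesssim\sum_{k=0}^dm^{-k}|\nabla^k\E_\xi\phi|^2$.
\item[(c)] If $q\in\cP_d$ and $Q(\xi)=\E_\xi q$, then $|\nabla^{d+1}Q(\xi)|\lesssim m^{-1}\sum_{j=1}^d|\nabla^jQ(\xi)|$. If the last sum is zero, then $q$ is a constant polynomial.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Standardize $W$ and write $r=r_*$. For part (i) we may assume that $m/r$ exceeds a large constant depending on $d$, since $e_d\le1$. In particular, $m\ge4r$ and $m\ge2(d+r)$.

Let $h$ be a function of $S_m$ with $\|h\|=1$ that is orthogonal to $\cP_d$, and put $U_k=r^k\|h_k\|^2$. The kernels of order above $d$ are small by \eqref{eq:hoeff}. We pass this smallness down, one order at a time, to obtain
\begin{equation}\label{eq:goal}
U_1\lesssim(r/m)^{d+1}.
\end{equation}
Fix $1\le k\le d$. Let $B=\E[h\,W_1\otimes\dots\otimes W_k]$, a symmetric tensor.

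\emph{Step 1: the part of $h_k$ that is not multilinear.} Let
\[
F=\prod_{i<k}(\Id-\E_i)\prod_{i\ge k+r}\E_i\,h .
\]
For fixed $W_1,\dots,W_{k-1}$, this is a function of $W_k+\dots+W_{k+r-1}$. Its $l$th kernel in these $r$ units is $h_{k-1+l}(W_1,\dots,W_{k-1},\cdot)$. Apply Lemma~\ref{lem:gap}(a) with $a_r\le1/2$ and integrate over the fixed units:
\[
r\|N_kh_k\|^2\le\sum_{l=2}^r\binom rl\|h_{k-1+l}\|^2 .
\]
Here $N_i$ is $N$ acting on the $i$th argument. The $N_i$ are commuting projections, so $\Id-\prod_{i\le k}(\Id-N_i)\preceq\sum_{i\le k}N_i$. Since $h_k$ is degenerate, $\prod_{i\le k}(\Id-N_i)h_k=\ip B{W_1\otimes\dots\otimes W_k}$, which has norm $|B|$. By symmetry, $\|h_k\|^2\le|B|^2+k\|N_kh_k\|^2$. With $\binom rl\le r^l/l!$ we get
\begin{equation}\label{eq:step1}
U_k\le r^k|B|^2+k\sum_{l=2}^r\frac{U_{k-1+l}}{l!}.
\end{equation}

\emph{Step 2: the multilinear part.} The function $h$ is orthogonal to $\ip B{A_k^{(m)}}\in\cP_d$. In \eqref{eq:part}, separate the partition into singletons from the others:
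\[
0=(m)_k|B|^2+\sum_{\pi:\ l<k}(m)_l\,\E[h_l\,\psi_{B,\pi}].
\]
By \eqref{eq:psi} and $(m)_l/(m)_k\le(2/m)^{k-l}$, this gives $|B|\lesssim\sum_{1\le l<k}(\Lambda/m)^{k-l}\|h_l\|$. Since $\Lambda^2\le m$,
\begin{equation}\label{eq:step2}
r^k|B|^2\lesssim\sum_{1\le l<k}\Big(\frac{r\Lambda^2}{m^2}\Big)^{k-l}U_l\le\frac rm\sum_{1\le l<k}U_l .
\end{equation}

\emph{Step 3: closing the recursion.} Each index $j=k-1+l$ in \eqref{eq:step1} is at most $m/2$. So \eqref{eq:hoeff} gives $U_j\le r^j/\binom mj\le j!\,(2r/m)^j$. Also $j!/l!\le j^d$. The terms of \eqref{eq:step1} with $j>d$ therefore contribute at most
\[
d\sum_{j>d}j^d(2r/m)^j\lesssim(r/m)^{d+1}.
\]
Put $U=\sum_{k=1}^dU_k$. Then \eqref{eq:step1} and \eqref{eq:step2} give
\[
U_k\lesssim\frac rm\,U+\sum_{k<j\le d}U_j+\Big(\frac rm\Big)^{d+1},\qquad1\le k\le d .
\]
Downward induction from $k=d$ removes the middle sum. Hence $U\lesssim(r/m)U+(r/m)^{d+1}$. As $m/r$ is large, $U\lesssim(r/m)^{d+1}$, which proves \eqref{eq:goal}.

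By symmetry, $f^*=\E(g(W_1)\mid S_m)$. If $f^*\ne\Pi f^*$, take $h=(f^*-\Pi f^*)/\|f^*-\Pi f^*\|$. Then $\E h=0$, and
\[
\|f^*-\Pi f^*\|^2=\big(\E[h_1g]\big)^2\le\frac{U_1}r\Var(Y)\lesssim\Big(\frac rm\Big)^d\,\frac{\Var(Y)}m .
\]
Since $\Var(y)=\Var(Y)/m$, part (i) follows.

For part (ii) we may assume that $a_m>0$ and $m\ge C\Lambda^2$, as the claim is otherwise trivial. Take $Y=g(W)$ with $g=Ng$ and $\|g\|=1$. Then $\Var(y)=1/m$, and $y$ is orthogonal to every $q^\circ$ in Lemma~\ref{lem:poly}. Thus $|\E[f^*q]|=|\E[y(q-q^\circ)]|\lesssim(\Lambda/m)\|q\|$ for $q\in\cP_d$. It follows that $m\|f^*-\Pi f^*\|^2\ge m\|f^*\|^2-C_d\Lambda^2/m$. The supremum of $m\|f^*\|^2$ over such $g$ is $a_m$. \qed

\subsection{Proof of Corollary~\ref{cor:dich}}

For a fixed law, $\Lambda<\infty$. If some $a_r<1$, then $r_*<\infty$ by Lemma~\ref{lem:gap}(a), and Theorem~\ref{thm:main}(i) applies. Otherwise part (ii) gives $e_d(m)\to1$.

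Now let $W$ have finite support in $\mathbb Z^p$. A function $g$ on the support is affine exactly when $\sum_wc_wg(w)=0$ for all $c$ with $\sum_wc_w=0$ and $\sum_wc_ww=0$. These vectors $c$ form a space with a basis of integer vectors. The positive and negative parts of a basis vector give two lists of support points with equal lengths and equal totals. Pad all lists with copies of one support point to reach a common length $r$. Suppose $a_r=1$. The supremum in \eqref{eq:ar} is attained, so $\sum_{i\le r}g(W_i)$ is a function of $S_r$ for some $g=Ng\ne0$. Then $g$ annihilates the basis, so it is affine, a contradiction. \qed

\subsection{Proofs of Theorems~\ref{thm:free} and~\ref{thm:noise}}

The upper bounds follow from Theorem~\ref{thm:main}(i) with Lemmas~\ref{lem:AB} and~\ref{lem:noise}. When $m<\Lambda^2$, they follow from $e_d\le1$ and the same lemmas.

For independent coordinates, assume $\E W=0$ and let $Y$ be the product of the first $d+1$ coordinates of $W$. Then $f^*=x_1\cdots x_{d+1}$. This is orthogonal to $\cA_d$ and has squared norm $m^{-(d+1)}\Var(Y)=m^{-d}\Var(y)$.

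For the lower bound in Theorem~\ref{thm:noise}, let $s=\min(m,\lfloor L^2/(d+1)\rfloor)$. Index the coordinates by pairs $(z,c)$ with $z\in[s]$ and $0\le c\le d$. A unit draws a uniform label $z$ and independent uniform signs $\zeta_0,\dots,\zeta_d$. Its vector $V$ has entries $\sqrt s\,\zeta_c$ at the positions $(z,c)$ and zeros elsewhere, and $Y=\prod_c\zeta_c$. Then $\E V=0$, $\Cov(V)=I$, $|V|^2=s(d+1)\le L^2$ and $\Var(y)=1/m$.

Let $h=\sum_z\prod_c(S_m)_{z,c}$. Any set of $d$ coordinates misses some value of $c$. Changing the sign of all coordinates with that $c$ preserves the law of $S_m$ and negates $h$. So $h$ is orthogonal to $\cA_d$. In $\E[Y_1h]$, a term survives only if $V_1$ supplies all $d+1$ factors. Hence $\E[yh]=s^{(d+1)/2}$.

Let $M_z$ be the number of units with label $z$. Given the labels, the coordinates $(S_m)_{z,c}$ are independent and centered, with variances $sM_z+m$. As $M_z$ is binomial with mean $m/s\ge1$,
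\[
\|h\|^2=s\,\E(sM_1+m)^{d+1}\lesssim sm^{d+1}.
\]
Therefore $\underline e_d(m)\ge m(\E[yh])^2/\|h\|^2\gtrsim(s/m)^d\asymp\min(1,L^2/m)^d$. \qed

\subsection{Proof of Theorem~\ref{thm:het}}

Since $0\le f^*\le1$, we may assume that $\rho\le1$ and that $m$ exceeds a large constant. The total $S_m$ is sufficient for $\xi$ in the sample $W_1,\dots,W_m$. So $\E_\xi(g(W_1)\mid S_m)$ does not depend on $\xi$, and it equals $f^*$. Put $\Phi(\xi)=\E_\xi f^*=\E_\xi g$. By Lemma~\ref{lem:der}(a), $|\nabla^j\Phi|\lesssim1$ on the support of $\nu$ for $1\le j\le d+1$.

Write $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm of a tensor-valued function. Applying the Poincar\'e inequality to each entry gives, for smooth $H$,
\begin{equation}\label{eq:iter}
\|\nabla^jH\|_\nu\le|\E_\nu\nabla^jH|+\sqrt\rho\,\|\nabla^{j+1}H\|_\nu .
\end{equation}
Let $q\in\cP_d$ and $Q(\xi)=\E_\xi q$. Iterating \eqref{eq:iter}, we get
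\[
\sum_{j=1}^{d+1}\|\nabla^jQ\|_\nu\lesssim\sum_{j=1}^d|\E_\nu\nabla^jQ|+\|\nabla^{d+1}Q\|_\nu .
\]
For large $m$, Lemma~\ref{lem:der}(c) lets us absorb the last term into the left side:
\begin{equation}\label{eq:inv}
\sum_{j=1}^{d+1}\|\nabla^jQ\|_\nu\lesssim\sum_{j=1}^d|\E_\nu\nabla^jQ| .
\end{equation}
By \eqref{eq:inv} and the last assertion of Lemma~\ref{lem:der}(c), the linear map $q\mapsto(\E_\nu\nabla^jQ)_{j=0}^d$ is injective. It sends polynomials of degree at most $d$ to tuples of symmetric tensors of orders $0,\dots,d$. These two spaces have the same dimension, so the map is onto.

Choose $q$ with $\E_\nu\nabla^jQ=\E_\nu\nabla^j\Phi$ for $0\le j\le d$, and let $H=\Phi-Q=\E_\xi(f^*-q)$. By \eqref{eq:inv}, $\|\nabla^{d+1}H\|_\nu\lesssim1$. By \eqref{eq:iter}, $\|\nabla^kH\|_\nu^2\lesssim\rho^{d+1-k}$ for $0\le k\le d$. At each $\xi$, Lemma~\ref{lem:der}(b) and Theorem~\ref{thm:free} give
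\[
\|f^*-q\|_\xi^2=\|\Pi_\xi(f^*-q)\|_\xi^2+\|f^*-\Pi_\xi f^*\|_\xi^2\lesssim\sum_{k=0}^dm^{-k}|\nabla^kH(\xi)|^2+m^{-(d+1)} .
\]
Integrating against $\nu$ proves the upper bound.

For sharpness, take independent binary attributes. Let the $\xi_j$ be independent and uniform on $1/2\pm\sqrt\rho/4$. Condition A holds with $\kappa=4$, and the Poincar\'e constant of $\nu$ is at most $\rho$. For $g(w)=\frac12+\frac12\prod_{j\le d+1}(2w_j-1)$ we have $f^*(x)=\frac12+\frac12\prod_{j\le d+1}(2x_j-1)$. The variables $2x_j-1$ are independent and centered, with variance $\asymp\rho+1/m$. So the squared distance from $f^*$ to $\cA_d$ is $\asymp(\rho+1/m)^{d+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bound.} We use Theorem 11.3 of \citet{GKKW}. It implies that, for responses bounded by $t$, least squares over a $D$-dimensional linear space, truncated at $t$, has expected squared $L_2$ error at most $Ct^2D\log(en)/n$ plus eight times the squared approximation error. The constant $C$ is universal.

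By Hoeffding's inequality, $P(|\sqrt m(y-1/2)|>u)\le2e^{-2u^2}$. Clipping $\sqrt m(y-1/2)$ at $t=\sqrt{\log(en)}$ therefore changes it, and hence its regression function, by $O(1/n)$ in mean square. Apply the cited theorem with $D\lesssim p^d$, and bound the approximation error by Theorem~\ref{thm:free}.

\emph{Lower bound.} We prove the bound $\min(m^{1-k},p^k/n)$, up to a constant, for $k\in\{d,d+1\}$. In the stated range of $n$, these two bounds equal $p^d/n$ and $m^{-d}$.

Recode the attributes as signs, and let them be independent and uniform. Choose $k$ disjoint groups of $\lfloor p/k\rfloor$ attributes. For a tensor $B$ with $|B|=1$, let $\phi_B$ be the associated form that is linear in each group. Then $\|\phi_B\|=1$, and $\E\phi_B^4\le9^k$ by Bonami's inequality. Let $\bar\phi_B$ be $\phi_B$ clipped at $\lambda=4\cdot3^k$. Then $\|\phi_B-\bar\phi_B\|^2\le9^k/\lambda^2=1/16$.

Put $\gamma_B=\varepsilon\bar\phi_B/\lambda$, where $\varepsilon^2\le1/(2e)$. Let $Y\in\{0,1\}$ satisfy $\E(2Y-1\mid W)=\gamma_B(W)$. The function $\gamma_B$ is odd in each group, so all its Walsh monomials have degree at least $k$. In particular $\E Y=1/2$, and the law belongs to $\mathcal M$.

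By the Varshamov--Gilbert bound, there are $M\ge2$ unit tensors at mutual distance at least one, with $\log M\gtrsim p^k$. Add the null hypothesis $\gamma=0$. The degree-$k$ parts of any two of these $M+1$ functions are at distance at least $\varepsilon/(2\lambda)$. Conditioning on $x$ maps the monomial $\prod_{j\in T}w_j$ to $\prod_{j\in T}x_j$. These images are orthogonal, with squared norms $m^{-|T|}$. So the regression functions are separated by $\gtrsim\varepsilon^2m^{1-k}$ in the loss $m\|\cdot\|^2$.

Next we bound the divergence from the null for one area. Revealing all the signs $\sigma_i=2Y_i-1$, in addition to $x$, can only increase it. The likelihood ratio is then $\sum_{I\subseteq[m]}\prod_{i\in I}\sigma_i\,\E(\prod_{i\in I}\gamma_B(W_i)\mid x)$, with expectations under the null. Hence
\[
\chi^2\le\sum_{l=1}^m\binom ml\Big\|\E\Big(\prod_{i\le l}\gamma_B(W_i)\,\Big|\,x\Big)\Big\|^2 .
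\]
Expand $\prod_{i\le l}\gamma_B(W_i)$ in Walsh monomials of the $l\times p$ array of signs. Each has degree at least $kl$. Group them by the numbers $\alpha_j$ of signs that they use in column $j$. A group has at most $\prod_j\binom l{\alpha_j}$ members. They share one conditional expectation, of squared norm $\prod_j\binom m{\alpha_j}^{-1}$, and different groups give orthogonal functions. By Cauchy--Schwarz and $\binom l\alpha/\binom m\alpha\le(l/m)^\alpha$, the squared norm in the display is at most $(l/m)^{kl}\varepsilon^{2l}$. With $\binom ml\le(em/l)^l$,
\[
\chi^2\le\sum_{l=1}^m(e\varepsilon^2)^l(l/m)^{(k-1)l}\le m^{1-k}\sum_{l\ge1}l^{k-1}(e\varepsilon^2)^l\lesssim\varepsilon^2m^{1-k}.
\]
Take $\varepsilon^2=c\min(1,p^km^{k-1}/n)$ with $c$ small. The Kullback--Leibler divergence of $n$ areas from the null is then at most $n\chi^2\le(\log M)/10$. The standard multiple-hypothesis bound \citep[Theorem 2.5]{Tsybakov} gives risk $\gtrsim\varepsilon^2m^{1-k}$, as required. \qed

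\subsection{Proofs of the lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
(a) Subtracting a suitable affine function of $S_r$ from $F$ makes its mean zero and replaces $F_1$ by $NF_1$. The other kernels do not change. By \eqref{eq:dual} and \eqref{eq:hoeff},
\[
r\|NF_1\|^2\le a_r\Big(r\|NF_1\|^2+\sum_{l=2}^r\binom rl\|F_l\|^2\Big),
\]
which rearranges to the first claim. If $h$ is a function of $S_m$, then $F=\E(h\mid W_1,\dots,W_r)$ is a function of $S_r$ with kernels $h_l$, $l\le r$. For $l\ge2$ we have $\binom rl\le(r/m)^2\binom ml$. So $r\|Nh_1\|^2\le\frac{a_r}{1-a_r}(r/m)^2\|h\|^2$, and \eqref{eq:dual} gives the second claim.

(b) In the same way, $\|Nh_1\|^2\le K\|h_2\|^2\le K\|h\|^2/\binom m2$. So $a_m\le2K/(m-1)$ for $m\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
By orthogonality, $\|q^\circ\|^2=\sum_kk!\,(m)_k|B_k|^2\asymp\sum_km^k|B_k|^2$. The difference $q-q^\circ$ consists of the terms of \eqref{eq:part} with $l<k$. By degeneracy and \eqref{eq:psi}, the inner sum for such a partition has squared norm at most
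\[
l!\,(m)_l\,\Lambda^{2(k-l)}|B_k|^2\lesssim(\Lambda^2/m)\,m^k|B_k|^2 .
\]
Thus $\|q-q^\circ\|^2\lesssim(\Lambda^2/m)\|q^\circ\|^2$. For large $C$ this is at most $\|q^\circ\|^2/4$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:AB}]
\emph{A discrete version of \eqref{eq:PF}.} Under Condition A, let $z^{j\to a}$ be $z$ with attribute $j$ set to $a$. Define $\nabla_{ja}\phi(z)=\phi(z^{j\to a})-\phi(z^{j\to0})$ for $a\ne0$. Then $\nabla\ip bW=b$, and \eqref{eq:glauber} gives $\Var\phi\le\kappa\E|\nabla\phi|^2$. We claim that
\begin{equation}\label{eq:bessel}
\sum_{j,a}\big(\E\phi(Z^{j\to a})-\E\phi(Z)\big)^2\lesssim\Var\phi(Z),
\end{equation}
where $a$ now runs over all categories. For any numbers $c_{ja}$,
\[
\sum_{j,a}c_{ja}\big(\E\phi(Z^{j\to a})-\E\phi(Z)\big)=\Cov(\phi(Z),\omega(Z)),\qquad\omega(z)=\sum_j\frac{c_{jz_j}}{P(Z_j=z_j\mid Z_{-j}=z_{-j})}.
\]
Put $\bar c_j=\max_a|c_{ja}|$. Changing $z_l$ changes $\omega$ by at most $2\kappa\bar c_l+\kappa^2\sum_j\Gamma_{jl}\bar c_j$. By \eqref{eq:glauber} and the bound on $\Gamma$, $\Var\omega\lesssim|c|^2$. Cauchy--Schwarz now gives \eqref{eq:bessel}. Each attribute has at most $\kappa$ categories, so \eqref{eq:bessel} implies $|\E\nabla\phi|^2\lesssim\Var\phi$. Thus \eqref{eq:PF} holds, up to constants, under both conditions. Taking $\phi$ linear shows that the eigenvalues of $\Cov(W)$ are $\asymp1$.

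\emph{Moments.} Standardization therefore changes tensor norms by bounded factors. It suffices to show that $\phi=\ip B{A_k(W)}$ satisfies $\|\phi\|\lesssim|B|$ in the original coordinates, for symmetric $B$ and $k\le d+1$. We use induction on $k$, the case $k=0$ being trivial. Let $T_i$ be the order-$i$ tensor obtained by contracting $B$ with $A_{k-i}(W)$. The induction hypothesis, applied to each entry, gives $\E|T_i|^2\lesssim|B|^2$ for $1\le i\le k$.

Under Condition B, \eqref{eq:shift} gives $\nabla\phi=kT_1$. Under Condition A, resetting attribute $j$ shifts $W$ by a vector of norm at most $\sqrt2$ supported on the coordinates of that attribute. By \eqref{eq:shift}, $|\nabla_{ja}\phi|\lesssim\sum_{i\ge1}|T_i^{(j)}|$, where $T_i^{(j)}$ keeps the entries of $T_i$ with all indices among those coordinates. These sets of entries are disjoint for different $j$. In both cases $|\nabla\phi|^2\lesssim\sum_{i\ge1}|T_i|^2$. Since $\E\phi=0$, the Poincar\'e inequality completes the induction.

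\emph{The forgetting scale.} Let $F$ be a function of $S_2$ and put $b=\E\nabla F_1$. Under Condition B we take $F$ smooth and compactly supported. This suffices, because such functions are dense and the kernels depend continuously on $F$. We have
\[
\|NF_1\|^2\le\Var(F_1-\ip bW)\lesssim\E|\nabla F_1-b|^2 .
\]
By Lemma~\ref{lem:gap}(b), it remains to bound the right side by a multiple of $\|F_2\|^2$.

Under Condition B, differentiate $F_2(w,w')=F(w+w')-F_1(w)-F_1(w')-\E F$ in $w'$ and average over $w'$. This gives $\nabla F_1(w)-b=\E\nabla_{w'}F_2(w,W')$, where $W'$ is an independent copy of $W$. By the left inequality in \eqref{eq:PF}, the squared norm of this vector is at most $\kappa\E F_2(w,W')^2$. Now integrate over $w$.

Under Condition A, the pairs $(z^{j\to a},z'^{\,j\to0})$ and $(z^{j\to0},z'^{\,j\to a})$ have the same total, so $F$ takes the same value on them. In terms of kernels,
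\[
\nabla_{ja}F_1(z)-\nabla_{ja}F_1(z')=F_2(z^{j\to0},z'^{\,j\to a})-F_2(z^{j\to a},z'^{\,j\to0}).
\]
Put $\Psi_{ja}(z)=\E F_2(z,Z'^{\,j\to a})$. Averaging over $z'$ gives
\[
\nabla_{ja}F_1(z)-b_{ja}=\Psi_{ja}(z^{j\to0})-\Psi_{j0}(z^{j\to a}).
\]
The law of $Z^{j\to a}$ has density at most $\kappa$ with respect to that of $Z$. Hence $\E|\nabla F_1-b|^2\lesssim\E\sum_{j,a}\Psi_{ja}(Z)^2$. Finally, apply \eqref{eq:bessel} to the centered function $F_2(z,\cdot)$ and integrate over $z$. This bounds the last expression by a multiple of $\|F_2\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Assume $\E V=0$. Let $H_k$ be the Appell tensors of $G$, that is, the Hermite tensors. They satisfy $\|\ip B{H_k(G)}\|^2=k!\,|B|^2$ for symmetric $B$. Write $B(V,\cdot)$ for the contraction of $B$ with $V$ in one index. Then $\E|B(V,\cdot)|^2\le\kappa|B|^2$.

\emph{Moments.} For $i\ge1$, the last bound gives $\|\ip B{V^{\otimes i}}\|\le\sqrt\kappa L^{i-1}|B|$. Let $A^V_j$ be the Appell tensors of $V$. The tensor $A^V_j(0)$ is a bounded linear combination of symmetrized products of moment tensors of total order $j$, so $|A^V_j(0)|\lesssim L^j$. Expand $A^V_j(V)$ by \eqref{eq:shift} around $w=0$. For $j\ge1$ it is centered, so dropping the constant term can only increase the norm. This gives $\|\ip B{A^V_j(V)}\|\lesssim L^{j-1}|B|$. Since
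\[
A_k(W)=\sum_j\binom kj\Sym\big(A^V_j(V)\otimes H_{k-j}(G)\big),
\]
independence gives $\|\ip B{A_k(W)}\|\lesssim L^{k-1}|B|$ for $1\le k\le d$. As $\Cov(W)\succeq I$, the same bound holds after standardization. So $\Lambda\lesssim L$.

\emph{The forgetting scale.} Let $r\ge64L^2$, and let $F$ be a function of $S_r$ with $\|F\|=1$. Let $V'$ be an independent copy of $V$, and put $u=V'+V_2+\dots+V_r$. Then $u+\sqrt r\,G$ has the law of $S_r$. So there is a Hermite expansion
\[
F(u+\sqrt r\,z)=\sum_{k\ge0}\frac{\ip{c_k(u)}{H_k(z)}}{\sqrt{k!}},\qquad\sum_k\E|c_k(u)|^2=1,
\]
with symmetric $c_k(u)$. Given $W_1$, $V'$ and $V_2,\dots,V_r$, we have $S_r=u+\sqrt r\,z$ with $z$ distributed as $N((W_1-V')/\sqrt r,(1-1/r)I)$. This law has a square-integrable density with respect to $N(0,I)$, so we may integrate term by term. By the generating function, $H_k(z)$ has mean $r^{-k/2}H_k(W_1-V')$. Therefore
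\[
\E(F\mid W_1)=\E\Big(\sum_{k\ge0}\frac{\ip{c_k(u)}{H_k(W_1-V')}}{r^{k/2}\sqrt{k!}}\,\Big|\,W_1\Big).
\]
The terms with $k\le1$ contribute an affine function of $W_1$. For $k\ge2$, subtract $(-V')^{\otimes k}$ from $H_k(W_1-V')$. This changes the right side only by a finite constant.

Put $D=V_1-V'$, so that $|D|\le2L$. By \eqref{eq:shift},
\[
H_k(W_1-V')-(-V')^{\otimes k}=\sum_{j<k}\binom kj\Sym\big(D^{\otimes j}\otimes H_{k-j}(G_1)\big)+\sum_{i=0}^{k-1}D^{\otimes i}\otimes V_1\otimes(-V')^{\otimes(k-1-i)} .
\]
Pair this with $c_k(u)$. The first sum contributes at most $2^k\sqrt{k!}\,(2L)^{k-1}$ in $L_2$. Since $V_1$ is independent of $u$, the second contributes at most $k\sqrt\kappa\,(2L)^{k-1}$. Hence
\[
\|NF_1\|\lesssim\frac1L\sum_{k\ge2}\Big(\frac{4L}{\sqrt r}\Big)^k\lesssim\frac Lr .
\]
By \eqref{eq:dual}, $a_r\lesssim L^2/r$, and so $r_*\lesssim L^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:der}]
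Fix $\xi_0$ in the support of $\nu$. Norms and Appell tensors refer to $\mu_{\xi_0}$, and derivatives are evaluated at $\xi_0$. By Lemma~\ref{lem:AB}, bound \eqref{eq:psi} for $k\le d+1$ and the norm equivalence in Lemma~\ref{lem:poly} hold, up to constants, without standardization.

The likelihood ratio of a further tilt is the generating function \eqref{eq:appell}. So, for a polynomially bounded function $\phi$ of $l$ units, the derivatives in the natural parameter are
\begin{equation}\label{eq:theta}
\nabla_\theta^j\,\E_\xi\phi=\E[\phi\,A_j^{(l)}].
\end{equation}
For $l\le d$ and $1\le j\le d+1$, \eqref{eq:part} and \eqref{eq:psi} give $\|\ip B{A_j^{(l)}}\|\lesssim|B|$. Hence $|\nabla_\theta^j\E_\xi\phi|\lesssim\|\phi\|$. Apply this to $\phi=\ip v{W-\xi_0}$. The linear maps $J_j:v\mapsto\nabla_\theta^j\ip v\xi$ then have operator norm $\lesssim1$. Also $J_1=\Cov(W)$ has a bounded inverse. For smooth $\Phi$, the chain rule gives
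\[
\nabla^j_\theta\Phi=\sum_\pi\Big(\bigotimes_{c\in\pi}J_{|c|}\Big)\nabla^{|\pi|}\Phi,
\]
summed over the partitions of $[j]$, where the output of $J_{|c|}$ occupies the positions in the block $c$. The partition into singletons gives $J_1^{\otimes j}\nabla^j\Phi$, and all other terms involve lower derivatives. By induction on $j$,
\begin{equation}\label{eq:equiv}
\sum_{i=1}^j|\nabla_\theta^i\Phi|\asymp\sum_{i=1}^j|\nabla^i\Phi|,\qquad1\le j\le d+1 .
\end{equation}
This proves (a).

For (b), let $q=\sum_k\ip{B_k}{A_k^{(m)}}$. By \eqref{eq:theta}, $\E[\phi q]=\sum_k\ip{B_k}{\nabla_\theta^k\E_\xi\phi}$. By Lemma~\ref{lem:poly}, $\sum_km^k|B_k|^2\lesssim\|q\|^2$. Cauchy--Schwarz gives $\|\Pi_{\xi_0}\phi\|^2\lesssim\sum_km^{-k}|\nabla_\theta^k\E_\xi\phi|^2$. Now use \eqref{eq:equiv}.

For (c), write $q=\sum_{k=0}^dm^{-k}\ip{B_k}{A_k^{(m)}}$. By \eqref{eq:part},
\[
Q(\xi)=B_0+\sum_{k=1}^d\sum_\pi\frac{(m)_l}{m^k}\,\E_\xi\psi_{B_k,\pi}.
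\]
The partition into singletons contributes $\ip{B_k}{(\xi-\xi_0)^{\otimes k}}$ times the constant $(m)_k/m^k=1+O(1/m)$. Every other partition has coefficient at most $1/m$. By (a) and \eqref{eq:psi}, the derivatives of the corresponding $\E_\xi\psi_{B_k,\pi}$ are $\lesssim|B_k|$. With $B_{d+1}=0$, we obtain
\[
|\nabla^jQ(\xi_0)-j!\,B_j|\lesssim\frac1m\sum_{k=1}^d|B_k|,\qquad1\le j\le d+1 .
\]
For large $m$, the cases $j\le d$ give $\sum_{k=1}^d|B_k|\lesssim\sum_{j=1}^d|\nabla^jQ(\xi_0)|$. This proves the last assertion of (c). Substituting it into the case $j=d+1$ proves the inequality.
\end{proof}

\end{document}
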